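# Lower Bounds for Particle Gibbs Sampling of BART

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Gibbs was proposed in 2015 as a remedy for the slow mixing of Bayesian Additive Regression Trees (BART). It proposes whole trees instead of local edits, but no analysis has shown how its cost grows with the number of data points $n$. We show that, with a fixed number of particles, it can only produce narrow trees. On any data set, after $N$ sweeps every tree has $O(\log N)$ nodes per level with high probability. Consequently, when cuts stay away from the edges of a cell, its draws converge at best at a logarithmic rate under any polynomial budget. This holds for every non-constant smooth regression function and every fixed number of trees. The posterior converges at a polynomial rate, and the sampler needs $\exp(n^{\Omega(1)})$ sweeps to approach it. For a linear function of binary features, particle Gibbs has constant error for $\exp(n^{\Omega(1)})$ sweeps, while local moves on a single tree succeed in $n$ steps. We also give settings in which averaging the draws does not help, including one where the mixing time is exponential in $n$ even with exponentially many particles.

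## 1 Introduction

BART (Chipman et al., 2010) models a regression function as a sum of decision trees, each with the prior of Chipman et al. (1998). Under suitable priors, its posterior concentrates at nearly optimal rates (Linero and Yang, 2018; Ročková and Saha, 2019; Ročková and van der Pas, 2020). These guarantees concern the exact posterior, whereas a user sees only the output of a Markov chain.

The original chain edits one or two nodes at a time and often mixes poorly. Lakshminarayanan et al. (2015), building on their particle filter for trees (2013), replaced these edits with particle Gibbs (Andrieu et al., 2010). Their sampler grows several trees from the root in competition with the current one, so it can replace an entire tree in one step. It outperformed local samplers in their experiments with deep trees, and a modified version underlies PyMC-BART (Quiroga et al., 2022).

Does this sampler deliver the accuracy of the posterior in polynomial time? We show that it does not.

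### 1.1 Prior work on samplers for Bayesian trees

Existing bounds concern Metropolis–Hastings samplers. Ronen et al. (2022) prove an $\exp(\Omega(n))$ mixing time for one tree with grow and prune moves, from a worst-case start. Kim and Ročková (2023) give upper and lower bounds for one dyadic tree. For sums of trees, Tan et al. (2024) prove hitting time lower bounds that are polynomial in $n$. They also point out that slow mixing over tree structures need not harm the fitted function, and that worst-case starts may be unrepresentative.

General results on particle Gibbs establish uniform ergodicity when the importance weights are bounded (Chopin and Singh, 2015; Andrieu et al., 2018). For trees, the weights are exponential in $n$ and the number of stages is unbounded, so these results do not answer our question.

It is well known that resampling makes the early part of a trajectory hard to update. This is called path degeneracy (Lindsten et al., 2014; Jacob et al., 2015), and Lemma 4 below is a quantitative form of it. For trees it has a further consequence, which we identify: it limits which functions the sampler can construct.

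### 1.2 Our contributions

1. **A structural bound.** The number of nodes per level grows at most logarithmically with the number of sweeps, whatever the data and likelihood.
2. **Lower bounds for draws.** We turn this into bounds on prediction error and convergence time from the usual initialization, and into a separation from local moves.
3. **Lower bounds for averages.** We give two settings in which all the draws share the same error, so averaging cannot remove it.

To our knowledge, these are the first bounds for this sampler in terms of the sample size.

*Table 1: Error bounds for a fixed number of particles and a fixed number of trees.*

| Theorem | Regression function | Trees | Squared error at least | Sweeps |
|---|---|---|---|---|
| 2 | any non-constant $C^1$ function | any | $c(\log n\log\log n)^{-2}$ | polynomial |
| 3 | linear, binary features | any | half the variance | $\exp(n^c)$ |
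| 7 | nonvanishing partial derivatives | one | constant, also for averages | polynomial |
| 8 | one discrete example | any | constant with positive probability, also for averages | $e^{cn}$ |

## 2 Preliminaries

### 2.1 The Bayesian model

**Data.** We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with $y_i=f_0(x_i)+\xi_i$ and independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$.

**Trees.** A tree $\mathcal T$ is generated in breadth-first order from a queue that initially holds the root. At *stage* $t$, the first node in the queue is removed. It either becomes a leaf or is split, in which case its left and right children join the queue. The tree is *complete* when the queue is empty.

We write $|\mathcal T|$ for the number of nodes, which is also the number of stages. The *width* of $\mathcal T$ is the largest length that its queue attains. Each level is at some point the entire queue, so the width bounds the number of nodes on every level. The node at stage $t$ has depth at least $\lfloor\log_2t\rfloor$.

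**Prior for the trees.** A node at depth $k$ splits with probability $\rho_k=\alpha(1+k)^{-\beta}$, where $0<\alpha<1$ and $\beta>0$. We consider two kinds of features.

- *Continuous features.* Here $x$ is uniform on $[0,1]^d$, with $d$ fixed. The split coordinate is uniform. The relative position of the cut within the cell has a fixed law on $[\gamma,1-\gamma]$, with $0<\gamma\le1/2$. This includes dyadic trees.
- *Binary features.* The split feature is uniform among those that are not constant on the cell, and its smaller value goes left. A cell with no such feature is a leaf.

Lakshminarayanan et al. (2015) allow continuous cuts anywhere in the range of the node's data. Only Theorems 2 and 7 use the restriction $\gamma>0$.

**Leaves and likelihood.** There are $m$ independent trees with independent $\mathcal N(0,\tau^2)$ leaf values, collected in a vector $\theta$. Tree $j$ defines a function $g_j$, and $F=\sum_jg_j$. The likelihood is Gaussian with mean $F$ and known variance $\sigma^2$. We denote the prior by $\Pi$ and the posterior by $\pi$.

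Given residuals $r_i$, suppose a cell $A$ contains $n_A$ points with mean residual $\bar r_A$. With $\lambda=\sigma^2/\tau^2$, its log marginal likelihood, up to terms that do not depend on the tree, is

$$
L(A)=\frac{n_A^2\bar r_A^2}{2\sigma^2(n_A+\lambda)}-\frac12\log\Big(1+\frac{n_A}{\lambda}\Big)=\frac{n_A\bar r_A^2}{2\sigma^2}+O(\bar r_A^2+\log n).\tag{1}
$$

Splitting $A$ into $A_0$ and $A_1$ has *weight* $\omega=\exp\{L(A_0)+L(A_1)-L(A)\}$. Hence

$$
\log\omega=\frac{n_{A_0}n_{A_1}}{2\sigma^2n_A}(\bar r_{A_0}-\bar r_{A_1})^2+O(\bar r_{A_0}^2+\bar r_{A_1}^2+\log n).\tag{2}
$$

This relation between likelihood ratios and impurity decrease is the one used in Lemma 4 of Ronen et al. (2022).

### 2.2 The particle Gibbs sampler

The chain starts from single-leaf trees with values drawn from the prior. A *sweep* updates trees $1,\dots,m$ in order.

To update tree $j$, form the residuals $r_i=y_i-\sum_{k\ne j}g_k(x_i)$ and start $C\ge2$ particles at the root. Particle 1 is the *reference* and follows the current tree $\mathcal T$. The other particles are *free*. At stages $t=1,2,\dots$, do the following.

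1. The reference makes the stage-$t$ decision of $\mathcal T$. Each free particle independently draws its next decision from the prior. Complete particles do nothing.
2. A particle that splits receives the weight of that split. Every other particle receives weight 1.
3. Each free particle independently copies one of the $C$ particles, chosen with probability proportional to weight.
4. If all particles are complete, return particle $C$ as the new tree $\mathcal T'$.

The new leaf values are then drawn from their Gaussian conditional distribution. This is the sampler of Lakshminarayanan et al. (2015). Each update leaves $\pi$ invariant, by the argument of Andrieu et al. (2010). We use invariance only in Theorem 8.

### 2.3 The grow–prune sampler

For comparison, the *grow–prune sampler* for one tree proposes each of two moves with probability $1/2$. It either splits a uniformly chosen leaf using the prior's split rule, or merges a uniformly chosen pair of sibling leaves. It then applies the Metropolis–Hastings correction and redraws the leaf values.

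## 3 Lower Bounds for Individual Draws

**Notation.** We write $F_s$ for the fitted function after sweep $s$. The norms $\|\cdot\|$ and $\|\cdot\|_n$ are the population and empirical $L^2$ norms. "With high probability" means with probability tending to one as $n\to\infty$. Define

$$
k_C=\min\{k:\rho_k\le1/(8C^2)\},\qquad t_C=2^{k_C},\qquad w=t_C+2\Big\lceil4C\log\frac{2CmN}{\delta}\Big\rceil.\tag{3}
$$

**Theorem 1 (Narrow trees).** *For any data set, any $N\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ every tree produced in the first $N$ sweeps has width at most $w$. This holds for any split rule, any positive split weights and any sequence $\rho_k$ decreasing to zero.*

Because the weights are arbitrary, the theorem also covers other likelihoods and an unknown noise variance. It has the following statistical consequence.

**Theorem 2 (Logarithmic rate and slow convergence).** *Suppose the features are continuous and $f_0$ is non-constant and continuously differentiable.*

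*(a) There is $c=c(f_0,d,\gamma)>0$ such that, for any data set, with probability at least $1-\delta$,*

$$
\min_{s\le N}\|F_s-f_0\|^2\ge\frac{c}{\{mw\log(mw)\}^2}.
$$

*(b) Fix $m$ and $C$, and let $P_s$ be the law of the chain after $s$ sweeps, given the data. There are $b,c'>0$ such that, in probability,*

$$
\pi\big(\|F-f_0\|_n^2\le n^{-b}\big)\to1
\qquad\text{and}\qquad
\min_{s\le\exp(n^{c'})}\|P_s-\pi\|_{\mathrm{TV}}\to1.
$$

For fixed $m$ and $C$, reaching squared error $\varepsilon$ therefore takes at least $\exp(\varepsilon^{-1/2+o(1)})$ sweeps, however much data is available.

The bound also allows $m$ and $C$ to grow. Since $k_C\le(8C^2)^{1/\beta}$, no polynomial rate is attained in polynomial time if $m=n^{o(1)}$ and $C=o((\log n)^{\beta/2})$. Under geometric split probabilities $\rho_k\le2^{-k}$, of the kind used by Ročková and Saha (2019), we have $t_C\le16C^2$. The same conclusion then holds for all $C=n^{o(1)}$.

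The next result shows that local moves can be much faster.

**Theorem 3 (Separation from local moves).** *Let $x$ be uniform on $\{-1,1\}^d$ with $d=\lfloor\frac14\log_2n\rfloor$, and let $f_0(x)=d^{-1/2}\sum_ix_i$, which has variance one.*

*(a) For fixed $m$ and $C$ there is $c>0$ such that, with high probability, particle Gibbs has $\|F_s-f_0\|^2\ge1/2$ for all $s\le\exp(n^c)$.*

*(b) With high probability, the grow–prune sampler for one tree, started from a single leaf, has squared error $O(n^{-3/4}\log n)$ after $n$ steps.*

The idea behind Theorem 1 is as follows. At most late stages no free particle splits. If the reference does not split either, all weights are equal, and resampling gradually replaces the free particles with copies of the reference. A new tree can therefore survive only if it finishes soon after departing from the old one. A long queue takes many stages to empty, so the sampler is very unlikely to return one.

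**Lemma 4 (Only the end of a tree is rewritten).** *For any reference $\mathcal T$, any positive split weights and any integer $\ell\ge1$, each of the following fails with probability at most $Ce^{-\ell/(4C)}$.*

*(i) $|\mathcal T'|\le\max(|\mathcal T|,t_C)+\ell$.*

*(ii) If $|\mathcal T|\ge t_C+\ell$, then $\mathcal T'$ agrees with $\mathcal T$ in the first $|\mathcal T|-\ell$ stages.*

To pass from width to error, we use the fact that a narrow tree covers most of the domain with a few shallow leaves.

**Lemma 5 (Width and approximation error).** *In the setting of Theorem 2, there are constants $c,K>0$ with the following property. Let $w\ge2$ and $R=Kmw\log(mw)$. Every sum $F$ of $m$ trees of width at most $w$ satisfies $\|F-f_0\|^2\ge cR^{-2}$. With high probability, all such sums also satisfy*

$$
\|F-f_0\|_n^2\ge cR^{-2}-O\big(R^d\sqrt{\log n/n}\big).
$$

Finally, we need to know that the posterior does better. Any polynomial rate suffices.

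**Lemma 6 (Posterior concentration).** *In the setting of Theorem 2, with $m$ fixed, there is $b>0$ such that $\pi(\|F-f_0\|_n^2>n^{-b})\to0$ in probability.*

The lemmas are proved in the appendix.

*Proof of Theorem 1.* Let $\ell=\lceil4C\log(2CmN/\delta)\rceil$. With probability at least $1-\delta$, both conclusions of Lemma 4 hold in all $mN$ updates. Consider one update on this event.

If $|\mathcal T|<t_C+\ell$, then $|\mathcal T'|\le t_C+2\ell=w$, so $\mathcal T'$ has width at most $w$. Otherwise the queues of $\mathcal T'$ and $\mathcal T$ coincide through stage $|\mathcal T|-\ell$. After any later stage $t$, the queue of $\mathcal T'$ has length at most $|\mathcal T'|-t<2\ell$.

In both cases, the width of $\mathcal T'$ is at most the larger of $w$ and the width of $\mathcal T$.Induction completes the proof. ∎

*Proof of Theorem 2.* Part (a) combines Theorem 1 with Lemma 5.

For (b), take $N=\lfloor\exp(n^{c'})\rfloor$ and $\delta=1/n$, so that $w=O(n^{c'})$. If $c'$ is small enough, Lemma 5 shows that, with high probability, every forest of width at most $w$ has $\|F-f_0\|_n^2>n^{-b}$. By Lemma 6, these forests have posterior mass tending to zero. By Theorem 1, they have mass at least $1-1/n$ under each $P_s$ with $s\le N$. ∎

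*Proof of Theorem 3.* (a) In a tree of width at most $w$, the leaf containing a uniform $x$ has expected depth at most

$$
\sum_{k\ge1}\min(1,w2^{-k})\le\log_2w+2.
$$

The intersections of the leaves of the $m$ trees partition the cube into subcubes on which $F$ is constant. On a subcube that fixes $q$ coordinates, $f_0$ has variance $1-q/d$, and $q$ is at most the sum of the $m$ leaf depths. Hence

$$
\|F-f_0\|^2\ge1-m(\log_2w+2)/d.
$$

Now apply Theorem 1 with $N=\lfloor\exp(n^c)\rfloor$, $\delta=1/n$ and $c<1/(8m)$.

(b) Take a union bound over the $3^d$ subcubes. With high probability, each contains at least $n^{3/4}/2$ observations, and its sample mean is within $o(d^{-1/2})$ of its population mean. The population means of two children differ by $2/\sqrt d$. By (2), every split has weight at least $e^{\sqrt n}$.

The other factors in the acceptance ratio lie between $n^{-O(1)}$ and $n^{O(1)}$. So every proposed split is accepted, and with high probability no merge is accepted in $n$ steps.

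Until the tree is full, each step adds a split with probability at least $2^{-d-1}$. Fewer than $2^d$ splits are needed and $2\cdot4^d\le2\sqrt n$, so the tree is full by step $n$ with high probability. Each leaf is then a single point with at least $n^{3/4}/2$ observations. Gaussian tail bounds give the stated error. ∎

## 4 Lower Bounds for Averages of Draws

Predictions are usually averaged over many sweeps, and an average of poor draws could still be accurate. We now give two settings in which it is not. In both, there is a region on which $f_0$ varies but all the draws are constant.

**Theorem 7 (Inconsistency for one tree).** *Suppose the features are continuous, $m=1$ and $C$ is fixed. Let $f_0$ be continuously differentiable, with no partial derivative vanishing anywhere on $[0,1]^d$. For every $\delta>0$ there are $B$ and $\varepsilon_0>0$ with the following property. For every $a>0$ and all large $n$, with probability at least $1-\delta$, every weighted average of $\{F_s:B\le s\le n^a\}$ has squared error at least $\varepsilon_0$.*

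The second result covers any number of trees and shows that adding particles is not a general cure. Let $t_{\mathrm{mix}}$ be the number of sweeps needed to come within total variation distance $1/4$ of $\pi$ from every initial state.

**Theorem 8 (An exponential lower bound).** *For every $m\ge1$ there are a distribution on $m+2$ binary features, a function $f_0$ and constants $c,\varepsilon_0>0$, none depending on $n$, such that the following hold with high probability over the data.*

*(a) If $2\le C\le e^{cn}$, then $t_{\mathrm{mix}}\ge e^{cn}$.*

*(b) Fix $C$ and use the initialization of Section 2.2. With probability bounded away from zero, every weighted average of $\{F_s:s\le e^{cn}\}$ has squared error at least $\varepsilon_0$.*

Both proofs use one observation: particles are compared stage by stage. A tree that falls far behind the reference at one stage is discarded, even if it would fit better once complete. For any $\zeta>0$ and any single stage, a union bound gives

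$$
\mathbb P\big(\text{a particle with at most }\zeta\text{ times the reference's weight is copied}\big)\le C^2\zeta.\tag{4}
$$

### 4.1 An early leaf becomes permanent

*Proof of Theorem 7.*

*Step 1: Splits persist.* Let $M=\lfloor\log n/(10\log(1/\gamma))\rfloor$. Every cell created in the first $M$ stages has volume and side lengths at least $n^{-1/10}$. The partial derivatives of $f_0$ are bounded away from zero, so the population means of two such siblings differ by $\Omega(n^{-1/10})$.

By the uniform bound (6) in the appendix, with high probability these cells contain $\Omega(n^{9/10})$ points and their sample means have error $o(n^{-1/10})$. Fix such data. By (2), every split at a stage $t\le M$ has weight at least $e^{\sqrt n}$.

By (4), with high probability the following holds throughout $n^a$ sweeps: whenever the reference splits at a stage $t\le M$, only particles that split are copied. Stop the chain if this ever fails. Until then, the number $S$ of splits in the first $M$ stages cannot decrease. Note that $|\mathcal T|>M$ exactly when $S\ge M/2$.

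*Step 2: Short trees get longer.* Suppose $|\mathcal T|=2S+1\le M$. Consider the following sequence of events.

- If $S\ge1$, then at stage $2S$, which is a leaf of $\mathcal T$, no free particle splits and all of them copy the reference.
- At stage $2S+1$, all free particles split and none copies the reference.
- At the next two stages, none splits and none copies the reference.

The node being split has depth at most $S$, and the split has weight at least one. So this sequence has probability at least $p_S=\kappa(1+S)^{-\beta C}$, for some $\kappa=\kappa(\alpha,C)>0$. It increases $S$ by one. The expected number of sweeps spent at this value of $S$ is therefore at most $1/p_S$.

Choose $S_0\ge t_C$ so that

$$
\sum_{S\ge S_0}\frac{Ce^{-S/(4C)}}{p_S}\le\frac\delta4.\tag{5}
$$

Let $s_0$ be the first sweep with $S\ge S_0$. By Markov's inequality and Lemma 4(i), there are constants $B$ and $D$ such that, except with probability $\delta/2$, we have $s_0\le B$ and the tree at that time has at most $D$ nodes. Let $A$ be its first leaf in breadth-first order.

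*Step 3: This leaf is never revised.* While $|\mathcal T|\le M$, its first leaf occurs by stage $S+1$. By Lemma 4(ii) with $\ell=S$, one sweep alters the stages up to that leaf with probability at most $Ce^{-S/(4C)}$. By (5), the total probability of such a change is at most $\delta/4$.

Once $|\mathcal T|>M$, the reference splits at $M/4$ or more stages in $(M/4,M]$. If no free particle splits at one of these stages, then all of them copy the reference, and the earlier stages are preserved. For large $n$, these include the stage of $A$. The probability of a change in one sweep is thus at most

$$
\big(C\rho_{\lfloor\log_2(M/4)\rfloor}\big)^{M/4}.
$$

The base tends to zero and $M$ is of order $\log n$, so this is $o(n^{-a})$.

Hence, with probability at least $1-\delta$, every $F_s$ with $B\le s\le n^a$ is constant on $A$, and so is every weighted average of them. The sides of $A$ have length at least $\gamma^D$. The error of any constant on $A$ is therefore bounded below independently of $n$. ∎

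### 4.2 A forest that cannot be refined

Let $J$ be uniform on $\{0,\dots,m\}$, and let $u,v$ be independent uniform bits. We call $\{J=j\}$ *group $j$*. The features are $u$, $v$ and $z_j=\mathbf 1\{J=j\}$ for $1\le j\le m$. For a small constant $\varepsilon>0$, set

$$
f_0=\begin{cases}2u+v-3/2,&J\ge1,\\ \varepsilon u,&J=0.\end{cases}
$$

With high probability, each of the $4(m+1)$ feature values $x$ occurs $n_x\ge n/(8(m+1))$ times, with $|\bar y_x-f_0(x)|\le n^{-1/3}$. We fix such data.

Let $\mathcal S_j$ consist of the trees that split the root on $z_j$, leave the left child unsplit, and divide group $j$ into its four points. Let $\mathcal S$ be the set of states in which tree $j$ belongs to $\mathcal S_j$ for every $j$. On $\mathcal S$, the fit is constant on group 0.

A tree in $\mathcal S_j$ splits at stages 1, 3, 4 and 5. Refining its left child would improve the fit, but would delay its last two splits to stages 6 and 7. The next lemma shows that no rearrangement avoids such a loss.

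**Lemma 9 (Leaving $\mathcal S$).** *There are $\eta,c_1>0$, depending only on $m,\sigma,\tau$, such that the following holds for large $n$. From any state in $\mathcal S$ with $\|F-f_0\|_\infty\le\eta$ and $|\theta|^2\le\eta n$, one tree update leaves $\mathcal S$ with probability at most $5C^2e^{-c_1n}$.*

*Proof of Theorem 8.*

*Step 1: Staying in $\mathcal S$.* Put

$$
\Lambda(F)=\exp\Big\{-\frac1{2\sigma^2}\sum_xn_x(F(x)-\bar y_x)^2\Big\}.
$$

The measure $\Lambda\Pi$ is proportional to $\pi$, so it is invariant. Let $\mathcal B$ be the set of states with $\|F-f_0\|_\infty>\eta$ or $|\theta|^2>\eta n$. The first condition makes $\Lambda$ exponentially small. The second has exponentially small prior probability, because $\theta$ has bounded dimension. So $(\Lambda\Pi)(\mathcal B)\le e^{-c_2n}$, with $c_2>0$ independent of $\varepsilon$.

Let $\mathcal G=\mathcal S\cap\{\|F-f_0\|_\infty\le2\varepsilon\}$. Start the chain from a probability measure $\nu\le e^{o(n)}\Pi$ supported on $\mathcal G$. Then

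$$
\nu\le\exp\{(2\varepsilon^2/\sigma^2+o(1))n\}\,\Lambda\Pi,
$$

and by invariance the same bound holds after every update. Fix $\varepsilon$ with $2\varepsilon^2/\sigma^2<c_2/2$. By Lemma 9, the probability of leaving $\mathcal S$ within $N$ sweeps is at most

$$
mN\big(e^{-c_2n/2}+5C^2e^{-c_1n}\big).
$$

This tends to zero when $N,C\le e^{cn}$ and $c$ is small enough.

*Step 2: Part (a).* On $\mathcal S$ we have $\Lambda\le e^{-\Omega(n)}$, because $F$ is constant on group 0. Every sup-norm neighbourhood of $f_0$ has positive prior mass, so $\int\Lambda\,d\Pi\ge e^{-o(n)}$. Hence $\pi(\mathcal S)\to0$. Since $\Pi(\mathcal G)>0$, we may apply Step 1 with $\nu=\Pi(\cdot\mid\mathcal G)$, which proves (a).

*Step 3: Part (b).* We show that the first sweep reaches $\mathcal G$ with probability bounded away from zero. Suppose the initial leaf values lie in $[-1,1]$ and trees $1,\dots,j-1$ have entered $\mathcal S_1,\dots,\mathcal S_{j-1}$. With high probability, each new leaf value is within $o(1)$ of the population mean residual on its leaf.

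Up to a common constant and $o(1)$ errors, the group means of the residual are $\frac\varepsilon2(h_0,\dots,h_m)$. Initially $h=(1,0,\dots,0)$, and fitting tree $k$ replaces $h_k$ by the average of the other entries. All entries stay in $[0,1]$.

When tree $j$ is updated, $h_j=0$ and the other entries average at least $1/m$. Within group $j$, the residual is still $2u+v$ plus a constant. By (2), all four splits of a tree in $\mathcal S_j$ have weight at least one. The reference has weight one throughout. So, with probability bounded away from zero, all free particles make the nine decisions of one such tree and never copy the reference.

After $m$ such updates, $\|F-f_0\|_\infty\le\varepsilon+o(1)$ and $\theta$ is bounded. The leaf values were drawn from Gaussians with variances at least $\sigma^2/(n+\lambda)$, so their joint density is at most $n^{O(1)}$. The law of the state, conditioned on lying in a suitable bounded part of $\mathcal G$, therefore satisfies the hypothesis of Step 1.

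While the chain remains in $\mathcal S$, every weighted average of its draws is constant on group 0. Its squared error is then at least $\varepsilon_0=\varepsilon^2/(4(m+1))$. ∎

## 5 Discussion

Particle Gibbs can propose any tree, yet two features of its resampling step restrict what it returns. Resampling at stages that carry no information removes long new branches, which keeps the trees narrow. Comparing trees stage by stage discards refinements that postpone a useful split. Theorems 1–3 come from the first effect, Theorem 8 comes from the second, and Theorem 7 uses both.

Our results are asymptotic. In particular, $t_C$ is large for common choices of $C$, and the probability in Theorem 8(b) is small when $m$ is large. They concern the sampler of Section 2.2, and do not automatically extend to implementations that change its resampling step, such as PyMC-BART.

**Future directions.** Theorem 1 holds for unrestricted continuous cuts, but we do not know whether Theorems 2 and 7 do, because very uneven cuts let a narrow tree approximate well. It is also open whether Theorem 7 extends to sums of trees. The proofs suggest three changes to the sampler: resample only when the weights differ, regrow only a randomly chosen subtree, or interleave grow and prune moves. Establishing guarantees for these variants is a natural next step.

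## A Appendix

Boxes in $[0,1]^d$ form a VC class. The standard uniform deviation bound therefore gives, with high probability,

$$
\sup_{A\text{ a box}}\Big|\frac1n\sum_i\mathbf 1_A(x_i)H_i-\mathbb E[\mathbf 1_A(x)H]\Big|=O\big(\sqrt{\log n/n}\big)\tag{6}
$$

for each of $H=1$, $f_0(x)$, $f_0(x)^2$ and $y$.

### A.1 Proof of Lemma 4 (Only the end of a tree is rewritten)

*Step 1: One stage.* After some stage $s\ge t_C$, mark all free particles. From then on, a free particle is marked after resampling exactly when it copied a marked particle. The reference is never marked. Let $Y_t$ be the number of marked particles after stage $t$, with $Y_t=0$ for stages after the update has ended.

Fix $t>s$ and condition on the past. Each free particle splits independently, with probability at most $\rho=1/(8C^2)$. Let $I_t=1$ if the reference does not split at stage $t$, and $I_t=0$ otherwise.

Consider a marked particle, and let $Z$ count the other free particles that do not split. If the marked particle splits, its normalized weight is at most 1. If it does not, its normalized weight is at most $1/(1+I_t+Z)$.

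The variable $I_t+Z$ stochastically dominates $\mathrm{Bin}(C-2+I_t,1-\rho)$, and

$$
\mathbb E\frac1{1+\mathrm{Bin}(k,p)}\le\frac1{(k+1)p}.
$$

The expected number of copies of the marked particle is therefore at most

$$
(C-1)\Big(\rho+\frac1{(C-1+I_t)(1-\rho)}\Big)\le1-\frac{I_t}C+(C+1)\rho\le\exp\Big(\frac1{4C}-\frac{I_t}C\Big).
$$

The sequence $I_t$ is determined by $\mathcal T$. If $I_t=1$ at half or more of the stages $s+1,\dots,s+\ell$, iterating gives

$$
\mathbb P(Y_{s+\ell}>0)\le\mathbb EY_{s+\ell}\le Ce^{-\ell/(4C)}.\tag{7}
$$

*Step 2: Part (i).* Take $s=\max(|\mathcal T|,t_C)$. The reference is complete, so $I_t=1$ for all $t>s$. Every unmarked particle descends from the complete reference and is itself complete. If $Y_{s+\ell}=0$, the update has therefore ended by stage $s+\ell$, and $|\mathcal T'|\le s+\ell$. This also shows that the update ends almost surely.

*Step 3: Part (ii).* Take $s=|\mathcal T|-\ell$. A split lengthens the queue by one, a leaf shortens it by one, and the queue ends empty. So at least half of the last $\ell$ stages of $\mathcal T$ are leaves, and (7) applies.

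The update lasts at least $|\mathcal T|$ stages. If $Y_{|\mathcal T|}=0$, every particle descends from the reference at some stage after $s$. Every particle, and hence the output, then agrees with $\mathcal T$ through stage $s$. ∎

### A.2 Proof of Lemma 5 (Width and approximation error)

Choose a coordinate $i$, a constant $\kappa>0$ and a cube $Q$ of side $h$ on which $|\partial_if_0|\ge\kappa$. Let $k=\lceil\gamma^{-1}\log(2mw/h^d)\rceil$. Across all $m$ trees, the nodes at depth $k$ have total volume at most $mw(1-\gamma)^k\le h^d/2$.

There are at most $mwk$ splits at depths less than $k$. Choose $K$ so that $mwk+1\le R$. Extending these splits to hyperplanes divides $Q$ into at most $R$ slabs in each direction, and so into at most $R^d$ boxes. The function $F$ is constant on each box that is not contained in a node of depth $k$.

The slabs in direction $i$ that are thinner than $h/(4R)$ have total volume at most $h^d/4$. Hence boxes of total volume at least $h^d/4$ have both $F$ constant and $i$th side at least $h/(4R)$.

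On an interval of length $l$, a function whose derivative has magnitude at least $\kappa$ has variance at least $\kappa^2l^2/12$. Summing over these boxes $A$,

$$
\|F-f_0\|^2\ge\sum_A\min_\mu\int_A(f_0-\mu)^2\ge\frac{\kappa^2h^{d+2}}{768R^2}.
$$

For both the population and empirical measures, the minimum may be restricted to $|\mu|\le\|f_0\|_\infty$. By (6), passing to the empirical measure changes each summand by $O(\sqrt{\log n/n})$. There are at most $R^d$ summands. ∎

### A.3 Proof of Lemma 6 (Posterior concentration)

We follow the prior mass and sieve argument of Ghosal et al. (2000). Let $\Delta=(F(x_i)-f_0(x_i))_{i\le n}$, and write the likelihood ratio as

$$
\mathcal L(F)=\exp\{\langle\xi,\Delta\rangle/\sigma^2-|\Delta|^2/(2\sigma^2)\}.
$$

*Step 1: The denominator.* Consider the following set of forests. The first tree is full to depth $\lfloor\frac12\log_2n\rfloor$ and cycles through the coordinates. Its leaf values are within $1/n$ of $f_0$ at the cell centres. The other trees are single leaves with values within $1/n$ of zero.

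This set has prior mass at least $\exp(-O(\sqrt n\log n))$. On it, $\|F-f_0\|_\infty=O(n^{-a})$ for some $a=a(d,\gamma)>0$. Apply Jensen's inequality under the prior conditioned on this set. The averaged noise term is Gaussian with variance $O(n)$, so with high probability

$$
\int\mathcal L\,d\Pi\ge\exp\{-O(\sqrt n\log n+n^{1-2a})\}.
$$

Fix $0<b<\min(a,1/4)$ and put $K=\lceil n^{1-2b}\rceil$. The lower bound is then $e^{-o(K)}$.

*Step 2: Large forests.* A tree with more than $q$ nodes splits at least $q/2$ times in its first $q$ stages. For any $\zeta>0$, all but a bounded number of stages have split probability at most $\zeta$. Such a tree therefore has prior probability at most $2^q\zeta^{q/2-O_\zeta(1)}$.

Taking $q=\lfloor K/m\rfloor$ and $\zeta$ small shows that forests with more than $K$ nodes have prior mass at most $e^{-K}$. Since $\mathbb E\mathcal L(F)=1$, Markov's inequality bounds their contribution to $\int\mathcal L\,d\Pi$ by $e^{-K/2}$ with high probability.

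*Step 3: Small forests.* Given the features, the vectors $\Delta$ of forests with at most $K$ nodes lie in $\exp(O(K\log n))$ subspaces, each of dimension at most $K+1$. By a chi-squared tail bound and a union bound, with high probability the projection of $\xi$ onto each subspace has squared norm $O(K\log n)$. Hence

$$
\log\mathcal L(F)\le O(K\log n)-|\Delta|^2/(4\sigma^2).
$$

When $\|F-f_0\|_n^2>n^{-b}$, the right side is at most $-K$ for large $n$. Dividing the contributions in Steps 2 and 3 by the bound in Step 1 proves the lemma. ∎

### A.4 Proof of Lemma 9 (Leaving $\mathcal S$)

Consider the update of tree $j$, with current tree $\mathcal T\in\mathcal S_j$, and take $\eta\le1/100$. The mean residual at each feature value satisfies

$$
|\bar r_x-g_j(x)|=|\bar y_x-F(x)|\le\eta+o(1).
$$

The function $g_j$ takes a single value outside group $j$. The other trees are constant on group $j$, so the four values of $g_j$ there are at least $1-2\eta$ apart. At most one of them is within $1/3$ of the outside value.

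*Step 1: Every tree outside $\mathcal S_j$ fits badly after five stages.* Let $\mathcal T'\notin\mathcal S_j$. We claim that, after five stages, some cell of $\mathcal T'$ contains two feature values at which $g_j$ differs by at least $1/3$.

Suppose not. Then the four points of group $j$ lie in different cells, and at least three of them are separated from group 0. The path to each of these three points must contain splits on $z_j$, $u$ and $v$.

Nodes at the first five stages have depth at most two. So each path contains exactly these three splits, with the last at stage 4 or 5. The nodes at stages 4 and 5 are siblings, so all three points lie in the same child of the root.

A split on $u$ or $v$ leaves only two points of group $j$ on each side. The root must therefore split on $z_j$, and stages 4 and 5 are the children of its right child. This forces the left child to be a leaf. The nodes at stages 4 and 5 each contain two points of group $j$, so both are split. Thus $\mathcal T'\in\mathcal S_j$, a contradiction.

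*Step 2: Comparing weights.* For the partition given by the first five stages of a tree, define

$$
V=\sum_A\sum_{x\in A}n_x(\bar r_x-\bar r_A)^2=\sum_xn_x\bar r_x^2-\sum_An_A\bar r_A^2.
$$

We have $V(\mathcal T)\le(\eta+o(1))^2n$. By Step 1, some cell of $\mathcal T'$ contains two mean residuals that differ by at least $1/4$, so $V(\mathcal T')\ge n/(256(m+1))$.

Let $\omega_t$ denote a tree's weight at stage $t$. The log weights telescope, and $\bar r_A^2=O(1+\eta n)$. By (1),

$$
\sum_{t=1}^5\log\frac{\omega_t(\mathcal T')}{\omega_t(\mathcal T)}=\frac{V(\mathcal T)-V(\mathcal T')}{2\sigma^2}+O(\eta n+\log n)\le-5c_1n
$$

for small enough $\eta$ and $c_1$.

So if the output lies outside $\mathcal S_j$, then at one of the first five stages its ancestor had at most $e^{-c_1n}$ times the reference's weight and was nevertheless copied. By (4), this has probability at most $5C^2e^{-c_1n}$. ∎
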